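# Note on min-max regret over the common bases of two matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two matroids on $n$ elements and $p$ linear cost functions, we seek a common base whose largest regret is as small as possible. Minimizing the sum of the cost functions gives a $p$-approximation.

We show that this factor is optimal for $p=2$ when the matroids are given by independence oracles. Any factor below 2 requires $\Omega(2^{n/4})$ queries, even if the costs are 0-1 and one matroid is a partition matroid.

We also determine the threshold for every fixed $p\ge2$ on *nearly linear* matroids, which differ from a given rational matrix matroid only in circuit-hyperplanes. The lower bound holds in this class, and a randomized polynomial-time algorithm achieves the factor $2+\varepsilon$. For arbitrary matroids and $p\ge3$ we only place the threshold between 2 and $p$.

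## 1. Introduction

Let $M_1$ and $M_2$ be matroids of rank $r$ on a set $E$ of $n$ elements. Let $S$ be the set of their common bases, which we assume to be nonempty. We identify sets with their incidence vectors. For integer row vectors $c^1,\dots,c^p$ put

$$\delta^q:=\min_{x\in S}c^qx,\qquad \rho_q(x):=c^qx-\delta^q,\qquad f(x):=\max_{1\le q\le p}\rho_q(x). \tag{1.1}$$

We call $\rho_q(x)$ the *regret* of $x$ in scenario $q$, and we write $\mathrm{OPT}:=\min_{x\in S}f(x)$. All bases have $r$ elements, so $rf(x)=\max_q(rc^q-\delta^q\mathbf 1)x$. Minimizing $f$ is therefore a max-linear combinatorial optimization problem in the sense of Chung, Hamacher, Maffioli and Murty [6].

Those authors study what can be done for max-linear objectives when a single linear objective is easy to minimize. They name matroid bases and maximum bipartite matchings as examples, and they propose a Lagrangean lower bound. Common bases generalize both examples, and linear optimization over them remains polynomial (Frank [8]).

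For regret, the Lagrangean approach gives a well-known guarantee (see Kouvelis and Yu [12] and the survey of Aissi et al. [2]). If $x^0$ minimizes $(c^1+\dots+c^p)x$ over $S$, then

$$f(x^0)\le\sum_q\rho_q(x^0)\le p\cdot\mathrm{OPT}. \tag{1.2}$$

We ask whether this simple method can be improved when $p$ is fixed.

In the classical special cases it can. For spanning trees there is a fully polynomial approximation scheme (Aissi et al. [1]). For two linear matroids there is a randomized pseudo-polynomial exact algorithm (Camerini et al. [5], Berstein et al. [3]). The logarithmic inapproximability result of Kasperski and Zieliński [11] needs an unbounded number of scenarios.

The closest negative results concern exact problems. Doron-Arad et al. [7] prove an exponential oracle lower bound for finding a common base with a prescribed number of marked elements. Hörsch et al. [9] prove one for parity constraints. To our knowledge, an approximation scheme for (1.1) with fixed $p$ had not been excluded.

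We prove that for two scenarios (1.2) cannot be improved at all (Theorem 2.3). The proof hides one base in a spike. Hiding a base from an oracle is an old device (Seymour [15], Jensen and Korte [10]), and Seymour's argument already uses spikes. What we add is a partition matroid which leaves at most three cost vectors, with the hidden base at the midpoint of the other two.

For more scenarios we obtain the exact threshold on the following class. A set $T$ of $r$ elements is a *circuit-hyperplane* of a rank-$r$ matroid if it is not a base, but $T-e+g$ is a base for all $e\in T$ and $g\notin T$. We call $M$ *nearly linear* if it is given by an independence oracle together with a rational $r\times n$ matrix whose column matroid $N$ has two properties:

- Every base of $M$ is a base of $N$.
- Every other base of $N$ is a circuit-hyperplane of $M$.

The class contains all matroids given by rational matrices and all tipless spikes. With a Vandermonde matrix it also contains all sparse paving matroids, which are conjectured to be almost all matroids [13]. For two nearly linear matroids and every fixed $p\ge2$, the randomized approximation threshold is exactly 2 (Theorems 2.3 and 3.3).

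Section 2 contains the lower bounds and Section 3 the algorithm. Section 4 treats efficient solutions, and Section 5 treats bounds for branch and bound.

## 2. Complexity results

Fix $m\ge2$ and put $r=2m$ and $n=4m$. Let

$$E:=\{u_i^s,\ v_i^s : i=1,\dots,m,\ s=1,2\}.$$

The $r$ pairs $\{u_i^s,v_i^s\}$ are called *legs*. Number them $1,\dots,r$. Represent the elements of leg $j$ by the vectors $\mathbf e_j$ and $\mathbf e_j+\mathbf 1$ of $\mathbb Q^r$, where $\mathbf e_j$ is the $j$th unit vector. Let $N_0$ be the resulting matroid.

The bases of $N_0$ are exactly the $r$-sets containing at most one whole leg. There are three cases to check.

- An $r$-set with no whole leg meets every leg once. Its determinant is $\pm(1+k)$, where $k$ counts its vectors of the form $\mathbf e_j+\mathbf 1$.
- An $r$-set with exactly one whole leg spans $\mathbf 1$ and $r-1$ unit vectors. Hence it spans $\mathbb Q^r$.
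- Two whole legs are dependent.

For $a\in\{0,1\}^m$ define

$$T_a:=\{u_i^1,u_i^2 : a_i=0\}\cup\{v_i^1,v_i^2 : a_i=1\}.$$

Each $T_a$ meets every leg once, and $|T_a\setminus T_b|\ge2$ whenever $a\ne b$. For $A\subseteq\{0,1\}^m$, let $\mathcal B_A$ consist of all bases of $N_0$ except the sets $T_a$ with $a\notin A$.

**Lemma 2.1.** *For every $A$, the family $\mathcal B_A$ is the set of bases of a matroid $M_A$. This matroid is nearly linear with respect to the matrix of $N_0$.*

**Proof.** Let $g\in T_a$ and $h\notin T_a$. The set $T_a-g+h$ contains at most one whole leg, and it is none of the sets $T_b$. Hence

$$T_a-g+h\in\mathcal B_A. \tag{2.1}$$

In particular $\mathcal B_A$ is nonempty.

Let $X,Y\in\mathcal B_A$ and $e\in X\setminus Y$. There is $g\in Y\setminus X$ such that $X-e+g$ is a base of $N_0$. If this base belongs to $\mathcal B_A$, the exchange axiom holds for $X$, $Y$ and $e$.

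Otherwise $X-e+g=T_a$ with $a\notin A$. Then $Y\ne T_a$, so we can choose $h\in Y\setminus T_a$. Since $X\subseteq T_a+e$ and $e\notin Y$, we have $h\notin X$. By (2.1), the set $X-e+h=T_a-g+h$ belongs to $\mathcal B_A$.

Thus $M_A$ is a matroid. By (2.1), each removed set is a circuit-hyperplane of it. □

Let $P$ be the partition matroid whose bases contain one element from each of the $r$ classes

$$\{u_i^1,v_i^2\},\quad\{v_i^1,u_i^2\},\qquad i=1,\dots,m.$$

For $q=1,2$, let $c^q$ give cost 1 to the elements with superscript $q$ and cost 0 to the others. Denote the instance $(M_A,P,c^1,c^2)$ by $I_A$.

**Lemma 2.2.** *In $I_A$, the sets $T_a$ with $a\in A$ are common bases with regret vector $(1,1)$. Every other common base has regret vector $(2,0)$ or $(0,2)$, and both vectors occur. Hence $\mathrm{OPT}=1$ if $A\ne\emptyset$, and $\mathrm{OPT}=2$ if $A=\emptyset$.*

**Proof.** A base of $P$ chooses, for each $i$, one of

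$$\{u_i^1,u_i^2\},\qquad\{v_i^1,v_i^2\},\qquad\{u_i^1,v_i^1\},\qquad\{u_i^2,v_i^2\}.$$

The last two choices are whole legs. A common base therefore uses them for at most one index.

*Case 1: no whole leg is chosen.* The set is some $T_a$. It is a common base exactly when $a\in A$, and its cost vector is $(m,m)$.

*Case 2: one whole leg is chosen.* The set is a common base for every $A$. Its cost vector is $(m+1,m-1)$ or $(m-1,m+1)$, according to the superscript of that leg.

It follows that $\delta^1=\delta^2=m-1$, which gives the stated regrets. □

**Theorem 2.3.** *Let $p\ge2$ and $\alpha<2$. Suppose a randomized algorithm accesses the matroids through independence oracles and, on every instance, returns $x\in S$ with $f(x)\le\alpha\,\mathrm{OPT}$ with probability at least $2/3$. For every $n\ge8$ divisible by 4, its worst-case number of queries is at least*

$$\tfrac23\,2^{n/4}-1.$$

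*This holds even for 0-1 costs, a nearly linear first matroid and an explicitly given partition matroid.*

**Proof.** Repeating $c^2$ does not change $f$, so it suffices to treat $p=2$. The costs, the matroid $P$ and the matrix of $N_0$ do not depend on $A$, and we may give them to the algorithm.

By (2.1), every proper subset of $T_a$ is independent in $M_\emptyset$. The oracles of $M_\emptyset$ and $M_{\{a\}}$ therefore differ only on the query $T_a$.

Let $Q$ bound the number of queries, and choose $a\in\{0,1\}^m$ uniformly at random. Use the same random bits on $I_\emptyset$ and $I_{\{a\}}$. The two runs agree until $T_a$ is queried. By Lemma 2.2, the only acceptable output on $I_{\{a\}}$ is $T_a$.

Success on $I_{\{a\}}$ thus implies that the run on $I_\emptyset$ queries or outputs $T_a$. That run is independent of $a$, so this event has probability at most $(Q+1)/2^m$. Hence $(Q+1)/2^m\ge2/3$. □

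The same construction gives a statement without oracles.

**Theorem 2.4.** *There is a family of explicitly encoded nearly linear matroids, with a polynomial-time independence test, for which it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=2$. Here $p=2$, the costs are 0-1, and the second matroid is a partition matroid.*

**Proof.** Encode $M_A$ by a Boolean formula in $m$ variables whose set of satisfying assignments is $A$. A set is independent exactly when it is independent in $N_0$ and is not $T_a$ for a falsifying assignment $a$. This can be tested in polynomial time. By Lemma 2.2, $\mathrm{OPT}=1$ if and only if the formula is satisfiable. □

## 3. An algorithm for nearly linear matroids

In this section $p$ is fixed and both matroids are nearly linear. Let $V_1,V_2$ be the given matrices, and let $N_1,N_2$ be their column matroids. Write $\hat S\supseteq S$ for the set of common bases of $N_1$ and $N_2$.

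The numbers $\delta^q$ still refer to $S$ and are computed by weighted matroid intersection. A member of $\hat S$ may therefore have a negative regret. We call such a member *exceptional*.

The *type* of $T\in\hat S\setminus S$ is the set of indices $i$ for which $T$ is not a base of $M_i$. There are three possible types. The next lemma shows that two unsuccessful candidates of the same type can be turned into feasible solutions.

**Lemma 3.1.** *Let $T,T'\in\hat S\setminus S$ be distinct and of the same type. In polynomial time we can find $X\in S$ with*

$$0\le\rho_q(X)\le\rho_q(T)+\rho_q(T'),\qquad q=1,\dots,p. \tag{3.1}$$

*Moreover, $\hat S$ has at most $3p$ exceptional members.*

**Proof.** We choose $e\in T\setminus T'$ and $g\in T'\setminus T$, and put

$$X:=T-e+g,\qquad X':=T'-g+e.$$

If the type is $\{1\}$, then $T$ and $T'$ are bases of $M_2$. By the symmetric exchange property (Brualdi [4]), some choice of $e,g$ makes both $X$ and $X'$ bases of $M_2$. We find it by trying all pairs. Both sets are also bases of $M_1$, because $T$ and $T'$ are circuit-hyperplanes of $M_1$. The type $\{2\}$ is symmetric. For the type $\{1,2\}$ any choice of $e,g$ works.

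In all cases $X,X'\in S$, so their regrets are nonnegative. Also

$$\rho_q(X)+\rho_q(X')=\rho_q(T)+\rho_q(T').$$

This proves (3.1). By (3.1), for each $q$ and each type at most one set has $\rho_q<0$. Members of $S$ are not exceptional, so the last assertion follows. □

For an integer $\beta\ge0$, call $T\in\hat S$ *$\beta$-good* if $0\le\rho_q(T)\le\beta$ for all $q$. We search for such sets by the determinant method of [5]. Weight splitting and modular reduction make its running time depend on $\beta$ instead of the magnitude of the costs.

**Lemma 3.2.** *Given $F\subseteq E$ and $\beta$, a randomized algorithm either returns a $\beta$-good or exceptional member of $\hat S$ contained in $F$, or reports that $F$ contains no $\beta$-good member. It errs with probability at most $\gamma$, and its running time is polynomial in the input length, $\beta$ and $\log(1/\gamma)$.*

**Proof.** Restrict the matrices to the columns in $F$. If no member of $\hat S$ remains, report this. Otherwise put $w:=\sum_qc^q$ and $\Delta:=\sum_q\delta^q$.

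Frank's algorithm [8] gives a set $B\in\hat S$ in $F$ and integer vectors $w_1,w_2$ with $w=w_1+w_2$, such that $B$ is a minimum $w_i$-weight base of $N_i|F$ for $i=1,2$. If $w(B)<\Delta$, then $B$ is exceptional and we return it. Assume from now on that $w(B)\ge\Delta$.

Row-reduce each $V_i$ so that the columns of $B$ form the identity, and index the rows by $B$. If $(V_i)_{be}\ne0$, then $B-b+e$ is a base of $N_i$, so $w_i(e)\ge w_i(b)$. The matrix $W_i$ with entries

$$(W_i)_{be}:=(V_i)_{be}\,t^{\,w_i(e)-w_i(b)}$$

therefore contains no negative power of $t$.

Put $K:=p\beta+1$, and let $d_e^q\in\{0,\dots,K-1\}$ be the residue of $c_e^q$ modulo $K$. Let $Y$ be the diagonal matrix with entries $y_e\prod_qz_q^{d_e^q}$ for $e\in F$. The Cauchy–Binet formula gives

$$\det(W_1YW_2^{\mathsf T})=\sum_{T\in\hat S,\ T\subseteq F}\lambda_T\;t^{\,w(T)-w(B)}\prod_qz_q^{d^q(T)}\prod_{e\in T}y_e, \tag{3.2}$$

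where every $\lambda_T$ is nonzero.

Say that $T$ *qualifies* if

$$\sum_q\rho_q(T)\le p\beta\qquad\text{and}\qquad \rho_q(T)\bmod K\in\{0,\dots,\beta\}\quad\text{for all }q. \tag{3.3}$$

Every $\beta$-good set qualifies. Conversely, suppose $T$ qualifies and is not exceptional. Its regrets then lie between 0 and $p\beta<K$, so they equal their residues. Hence $T$ is $\beta$-good.

Condition (3.3) can be read from the exponents of $t,z_1,\dots,z_p$ in (3.2). The $t$-degree of a qualifying set is at most $p\beta+\Delta-w(B)\le p\beta$. We may thus replace by zero every entry of $W_1$ and $W_2$ whose $t$-degree exceeds $p\beta$, without changing the relevant coefficients.

All degrees are now polynomial in $n$ and $\beta$. After substituting integers for the $y_e$, we obtain the coefficients by interpolation in $p+1$ variables. Distinct sets $T$ have distinct monomials in $y$. Consequently a qualifying set exists if and only if one of the relevant coefficients is a nonzero polynomial in $y$. These polynomials have degree $r$, so random substitution tests this (Schwartz [14]).

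If the test is positive, go through the elements $e\in F$. Set $y_e=0$ permanently whenever the test remains positive after doing so. The elements left at the end form a qualifying set. Repeating the tests reduces the total error probability to $\gamma$. □

**Theorem 3.3.** *Let $p$ be fixed, let $M_1,M_2$ be nearly linear, and let the costs be arbitrary integers. For every $\varepsilon>0$, a randomized algorithm finds $x\in S$ with*

$$f(x)\le(2+\varepsilon)\,\mathrm{OPT}$$

*with probability at least $2/3$. Its running time is polynomial in the input length and $1/\varepsilon$. If $\mathrm{OPT}$ is polynomially bounded, the factor 2 is achieved in polynomial time.*

**Proof.** Compute $U:=f(x^0)$ as in (1.2), so that $\mathrm{OPT}\le U\le p\cdot\mathrm{OPT}$. If $U=0$, return $x^0$. We first achieve the factor 2 in time polynomial in the input length and $U$.

For a given $\beta$, we build a list of distinct sets which are $\beta$-good or exceptional. Suppose $T_1,\dots,T_j$ have been found. Every other member of $\hat S$ misses an element of each $T_i$. We therefore apply Lemma 3.2 to $F=E\setminus\{e_1,\dots,e_j\}$ for all choices $e_i\in T_i$. Any set returned is new, and we append one such set.

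We stop when the list contains four $\beta$-good sets, or when no call returns a set. In the latter case the list contains all $\beta$-good sets. By Lemma 3.1 the list has at most $3p+4$ entries, so the number of calls is polynomial.

Do this for $\beta=0,1,\dots,U$, until one of the following cases occurs.

*Case 1: a listed $\beta$-good set belongs to $S$.* Return it. Its value is at most $\beta$.

*Case 2: four $\beta$-good sets are listed and none belongs to $S$.* Two of them have the same type. Return the set $X$ given by Lemma 3.1. Its value is at most $2\beta$.

For $\beta=\mathrm{OPT}$ an optimal solution is $\beta$-good, so one of the two cases occurs then at the latest. The output thus has value at most $2\,\mathrm{OPT}$. We choose $\gamma$ so that all calls are correct with probability at least $2/3$.

For general costs, put $\kappa:=\varepsilon U/(3pr)$ and replace $c_e^q$ by $\lfloor c_e^q/\kappa\rfloor$. Let $\tilde f$ be the objective (1.1) of the rounded instance. In the original units, rounding lowers the cost of every base, and every $\delta^q$, by an amount between 0 and $\kappa r$. Hence

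$$|f(x)-\kappa\tilde f(x)|\le\kappa r\qquad\text{for all }x\in S.$$

The rounded optimum is at most $U/\kappa+r=3pr/\varepsilon+r$. The first part of the proof therefore applies to the rounded instance in polynomial time. Its output satisfies

$$f(x)\le2(\mathrm{OPT}+\kappa r)+\kappa r=2\,\mathrm{OPT}+\varepsilon U/p\le(2+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

Both lemmas use near linearity. We do not know whether the factor $2+\varepsilon$ is attainable for arbitrary matroids and fixed $p\ge3$.

## 4. Relation to multi-criteria problems

The vector $(\delta^1,\dots,\delta^p)$ is the ideal point of the associated multi-criteria problem. Call $R\subseteq S$ an *$\alpha$-cover* if for every $y\in S$ there is $x\in R$ with $\rho_q(x)\le\alpha\rho_q(y)$ for all $q$. Such a set approximates every efficient solution, with errors measured from the ideal point.

**Theorem 4.1.** *Let $p\ge2$ be fixed and let both matroids be nearly linear. A $(2+\varepsilon)$-cover can be computed in randomized time polynomial in the input length and $1/\varepsilon$. For $\alpha<2$, no randomized polynomial-time oracle algorithm computes an $\alpha$-cover.*

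**Proof.** Let $0<\eta\le1$ be rational. Consider all vectors $b$ whose entries are either $1/4$ or powers $(1+\eta)^j$ with $j\ge0$, up to the first power exceeding $2r\max|c_e^q|$. There are polynomially many such vectors.

For each $b$, apply Theorem 3.3 with accuracy $\eta$ to the costs $c^q/b_q$, after clearing denominators. Repeat each run and keep the best result, so that all runs succeed with probability at least $2/3$. Let $R$ be the set of outputs.

Given $y\in S$, choose $b_q=1/4$ if $\rho_q(y)=0$. Otherwise choose $b_q$ between $\rho_q(y)$ and $(1+\eta)\rho_q(y)$. The optimum for the costs $c^q/b_q$ is at most 1, so the corresponding output has $\rho_q(x)\le(2+\eta)b_q$ for all $q$.

When $b_q=1/4$, integrality forces $\rho_q(x)=0$. Thus $R$ is a $(2+\eta)(1+\eta)$-cover, and it suffices to take $\eta\le\varepsilon/4$.

The best member of an $\alpha$-cover is an $\alpha$-approximate solution of (1.1). The second assertion therefore follows from Theorem 2.3. □

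The instances of Section 2 also show that several exact tasks remain hard when each objective takes at most three values.

**Corollary 4.2.** *For two 0-1 cost functions on the common bases of two oracle matroids, each of the following tasks requires $\Omega(2^{n/4})$ queries, even with randomization:*

(a) *listing the nondominated cost vectors, under the promise that there are at most three;*

(b) *computing $\min\{c^1x : x\in S,\ c^2x\le\delta^2+1\}$;*

(c) *computing the second smallest distinct value of $c^1x$ on $S$.*

**Proof.** By Lemma 2.2, each answer determines whether $A$ is empty. In (a), the vector $(m,m)$ occurs exactly when $A\ne\emptyset$. In (b) and (c), the answer is $m$ if $A\ne\emptyset$ and $m+1$ otherwise.

As in the proof of Theorem 2.3, the runs on $I_\emptyset$ and on a random $I_{\{a\}}$ differ with probability at most $Q/2^m$. Success probability $2/3$ on both requires $Q\ge2^m/3$. □

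## 5. Bounds for branch and bound

For the objective (1.1), the Lagrangean bound of [6] is

$$L_1(S):=\max_{\pi\ge0,\ \sum_q\pi_q=1}\ \min_{x\in S}\ \sum_q\pi_q\rho_q(x).$$

Taking equal multipliers and arguing as in (1.2) gives

$$L_1(S)\le\mathrm{OPT}\le p\,L_1(S). \tag{5.1}$$

By Lemma 2.2, $L_1(S)=1$ in every instance $I_A$. Both inequalities of (5.1) are therefore attained for $p=2$. The next result shows that no deterministic bounding rule with polynomially many queries has a better worst-case guarantee.

**Theorem 5.1.** *Let $p=2$. Suppose a deterministic oracle algorithm computes a valid lower bound $L\le\mathrm{OPT}$ on every instance. If it returns $L>\mathrm{OPT}/2$ on $I_\emptyset$, then it queries all $2^{n/4}$ sets $T_a$.*

**Proof.** On $I_\emptyset$ we have $\mathrm{OPT}/2=1$. If some $T_a$ is not queried, the algorithm returns the same value $L>1$ on $I_{\{a\}}$, whose optimum is 1. This contradicts the validity of the bound. □

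In $I_\emptyset$ every feasible solution is optimal. Nevertheless, a deterministic branch and bound method needs $2^{n/4}$ queries to certify any factor below 2 on this instance, whatever its branching rule and its bounds.
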